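\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\take}{\mathrm{take}}
\newcommand{\tail}{\mathrm{tail}}
\newcommand{\eps}{\varepsilon}
\newcommand{\lA}{\mathsf{A}}
\newcommand{\lB}{\mathsf{B}}
\newcommand{\lI}{\mathsf{I}}
\newcommand{\lM}{\mathsf{M}}
\newcommand{\lN}{\mathsf{N}}
\newcommand{\lP}{\mathsf{P}}
\newcommand{\Dup}{\textnormal{\textsc{Dup}}}
\newcommand{\Return}{\textnormal{\textsc{Return}}}
\newcommand{\Compare}{\textnormal{\textsc{Compare}}}

\title{A Dichotomy for Disjunctive Parameterised Boolean\\ Equation Systems that Copy a List}
\author{Claude}
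\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A parameterised Boolean equation system (PBES) whose only parameter is a list, changed only at its head, behaves like a pushdown system. This paper studies what happens when the updates may also concatenate copies of the list.

We first show that the single update $w\mapsto ww$ gives data-quantifier free disjunctive PBESs the greatest possible expressive power. With auxiliary letters, and with guards that inspect only the head, they define all $\Sigma^1_1$ languages, and the deterministic ones define all recursively enumerable languages. In other words, a deterministic pushdown automaton that can duplicate its stack is Turing complete.

We then classify all finite sets of updates that concatenate \emph{takeWhile}-prefixes of the list, with at most one letter between consecutive prefixes. If a graph read off from the updates is acyclic, every one-parameter data-quantifier free PBES with these updates and regular guards, disjunctive or not, reduces to a higher-order pushdown game and has a computable regular solution. If the graph has a cycle, the updates are as expressive as $w\mapsto ww$. For disjunctive PBESs, we also classify all finite sets of updates built from the whole list, constant words and concatenation.
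\end{abstract}

\section{Introduction}

A \emph{parameterised Boolean equation system} (PBES)~\cite{GW} specifies predicates on data by a sequence of least and greatest fixed-point equations. Many verification tasks reduce to its \emph{membership problem}, which asks whether a given value satisfies one of these predicates.

We start from an example $\mathcal{E}_1$. Its parameter is a list over $\Gamma=\{a,\lA,\lB\}$, written with the head on the left, and $w_C$ abbreviates $C\cdot\tail(\tail(w))$.
\[
\begin{array}{rcl}
\nu T(w)&=&T(w)\\
\mu X(w)&=&\bigl(w\in a\Gamma^*\wedge X(\tail(w))\bigr)\ \vee\
  \bigl(w\in \lB\Gamma^*\setminus \lB a\Gamma^*\wedge T(w)\bigr)\\
 &&{}\vee\ \bigvee_{C\in\{\lA,\lB\}}\bigl(w\in Ca\Gamma^*\wedge X(\tail(w_Cw_C))\bigr)
\end{array}
\]
This system is deterministic and reads the list only near its head. Without the concatenation $w_Cw_C$ it would be a pushdown system, and $X$ would be regular. However, $X(\lB a^j\lA a^i)$ holds exactly when $j\le i$, as the argument of Lemma~\ref{lem:compare} shows.

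Nagae, Sakai and Seki~\cite{NSS} proposed to solve data-quantifier free disjunctive PBESs, such as $\mathcal{E}_1$, by finite \emph{reduced proof graphs}, whose vertices stand for sets of values. Their procedure need not terminate. This raises the question of which data functions allow any complete method for the class.

For one list parameter, three cases are classical. Rewriting the head preserves regularity~\cite{Buchi}. Reading at the head and writing at the other end is Turing complete~\cite{Post}. Copying the first block of a list with properly nested separators gives higher-order stacks~\cite{Maslov}, which remain decidable. The update $w\mapsto ww$ falls under none of these. It does not obviously provide a second storage, because every copy reproduces all obsolete data, including the markers that were meant to locate the current data.

In this paper, we prove the following results for one list parameter, allowing arbitrary auxiliary letters.
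\begin{itemize}
\item Every concatenation of constant words and at least two copies of $w$ makes disjunctive PBESs universal, even if guards inspect only the head (Theorem~\ref{thm:dup}).
\item Consider updates that concatenate \emph{takeWhile}-prefixes of $w$, with at most one letter between consecutive prefixes. A finite set of such updates is either simulated by a higher-order stack or universal, and an acyclicity test tells which (Theorem~\ref{thm:main}). Within this family, higher-order stacks thus account for every decidable case.
\item For updates built from $w$, constant words and concatenation, we determine exactly when membership for disjunctive PBESs is decidable (Theorem~\ref{thm:concat}).
\end{itemize}
The main idea is not to look for the current data at all. We decrement \emph{every} version of two counters, obsolete or not. Duplication then makes the smallest versions of the two counters decrease at exactly the same speed.

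\section{PBESs over Lists}

The syntax and semantics of PBESs are those of~\cite{GW}. Lists are written as words, and $\tail(\eps)=\eps$. For a set $S$ of letters, $\take_S(w)$ is the longest prefix of $w$ that contains no letter of $S$. In particular, $\take_\emptyset(w)=w$.

\begin{definition}
A \emph{concatenation term} is an expression $u_0\,w\,u_1\cdots w\,u_n$, where $n\ge0$ and the $u_i$ are constant words. A \emph{segment term} is an expression
\[
 \take_{S_1}(w)\;s_1\;\take_{S_2}(w)\;s_2\cdots s_{n-1}\;\take_{S_n}(w),
\]
where $n\ge1$, each \emph{stop set} $S_i$ is finite, and each \emph{separator} $s_i$ is a letter or $\eps$.
\end{definition}

Let $F$ be a finite set of terms. The letters mentioned in $F$ are \emph{delimiters}, and all other letters are \emph{plain}. We assume an infinite supply of plain letters. If $s=\eps$, then $s\notin S$ for every stop set $S$.

\begin{definition}
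An \emph{$F$-system} is a closed PBES in which every variable has one parameter $w$, ranging over $\Gamma^*$ for a finite alphabet $\Gamma$ that contains the delimiters. Right-hand sides are built with $\wedge$ and $\vee$ from
\begin{itemize}
\item \emph{guards} $w\in R$, where $R$ is regular, and
\item \emph{calls} $X(f)$, where $f$ is $w$, $\tail(w)$, $aw$ for a letter $a$, or a term in $F$.
\end{itemize}
The system is \emph{disjunctive} if each right-hand side is a disjunction of \emph{clauses}, each the conjunction of one guard and one call. A disjunctive system is \emph{simple} if its guards depend only on the first letter of $w$ or its absence. It is \emph{deterministic} if the guards of each equation are mutually exclusive.
\end{definition}

The \emph{rank} of the $i$-th variable is the number of alternations in $\nu\sigma_1\cdots\sigma_i$, where $\sigma_j\in\{\mu,\nu\}$ is the sign of the $j$-th equation. The \emph{dependency space} of a disjunctive system has an edge $X(v)\to Y(f(v))$ whenever the equation of $X$ has a clause with call $Y(f)$ whose guard holds at $v$. We use the following characterisation.

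\begin{proposition}[\cite{CLW,KWZ,NSS}]\label{prop:path}
In a disjunctive system, $X(v)$ holds if and only if the dependency space has an infinite path from $X(v)$ on which the least rank occurring infinitely often is even.
\end{proposition}

For arbitrary $F$-systems we use the corresponding parity game. One player resolves disjunctions, the other resolves conjunctions, guards end the play, and ranks serve as priorities. The first player wins from $X(v)$ exactly when $X(v)$ holds.

\begin{definition}\label{def:univ}
The set $F$ is \emph{tame} if the solution of every $F$-system consists of regular languages, for which automata can be computed. It is \emph{universal} if the following hold for every non-empty finite alphabet $\Sigma$ of plain letters.
\begin{enumerate}
\item Every recursively enumerable $L\subseteq\Sigma^*$ equals $X\cap\Sigma^*$ for a variable $X$ of a deterministic simple $F$-system.
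\item Every $\Sigma^1_1$ language $L\subseteq\Sigma^*$ equals $X\cap\Sigma^*$ for a variable $X$ of a simple $F$-system.
\end{enumerate}
\end{definition}

By Proposition~\ref{prop:path}, solutions of disjunctive $F$-systems are $\Sigma^1_1$, so the second condition cannot be strengthened.

We describe simple systems as \emph{programs}, with one variable for each control location. A program can inspect the head, \emph{push} or \emph{delete} a letter there, apply a term of $F$, and choose between locations. It can keep finite information in its control. To \emph{delete through} an occurrence of a letter means to delete everything up to and including it. A \emph{routine} is a deterministic program fragment that terminates whenever its stated precondition holds.

\begin{lemma}\label{lem:machine}
Suppose that, for every $\Sigma$ and starting from any input list in $\Sigma^*$, routines can implement the instructions of one of the following models: two-stack machines with the input on a stack, queue machines with the input in the queue, or register machines with read access to the input. Then $F$ is universal.
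\end{lemma}
\begin{proof}
Each of these models simulates Turing machines (see~\cite{Post,Minsky}). For condition 1, simulate a deterministic machine accepting $L$. Use $\nu T(w)=\mathrm{true}\wedge T(w)$ as the first equation and call $T$ on acceptance. Bind all other variables with $\mu$, and loop forever on rejection. A path satisfies Proposition~\ref{prop:path} exactly when it reaches $T$.

For condition 2, Kleene's normal form~\cite{Rogers} gives a decidable predicate $R$ such that $v\in L$ if and only if some infinite sequence $n_1,n_2,\ldots$ of numbers satisfies $R(v,\langle n_1,\ldots,n_k\rangle)$ for all $k$. The machine chooses each $n_k$ by a loop that it may leave at any time. It then evaluates $R$, rejects on failure, and otherwise passes through one marked location. Bind the variable of this location with $\nu$ and put it first, and bind the others with $\mu$. A path satisfies Proposition~\ref{prop:path} exactly when it visits the marked location infinitely often.
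\end{proof}

\section{Duplication}\label{sec:dup}

This section shows that duplication suffices for universality. We state the assumption in a form that Section~\ref{sec:cross} can also use. A program regards its list as $yz$, where $y$ is the \emph{workspace} and $z$ is empty or begins with a delimiter. Initially $y$ is the input and $z=\eps$.

\begin{definition}
A \emph{duplicator} is a routine $\Dup$ that replaces the workspace $y$ by $ye$, where $e$ is a concatenation of delimiters and $h\ge1$ copies of $y$. The number $h$ is bounded and is reported to the control. The routine may change $z$. It must work on every workspace obtained from the input by pushing plain letters, deleting letters and calling $\Dup$.
\end{definition}

We assume a duplicator until the end of Lemma~\ref{lem:registers}. Delimiters inside the workspace are called \emph{blanks}. We fix distinct plain letters $\bullet,\lA,\lB,\lI,\lM,\lN,\lP$ outside $\Sigma$. The first lemma allows us to discard the copies made by a subroutine.

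\begin{lemma}\label{lem:return}
For $C\in\{\lM,\lN\}$ there is a routine $\Return(C)$ with the following effect on a workspace that contains $C$ but not $\lP$. It deletes through the last occurrence of $C$, and may append blanks at the end.
\end{lemma}
\begin{proof}
We can test whether $C$ occurs in a workspace $y$ without $\lP$. Push $\lP$ and call $\Dup$. There are now exactly $h+1$ occurrences of $\lP$. Delete through the last one, noting whether $C$ is seen. The deleted part contains a full copy of $y$, and what remains is $y$ followed by blanks.

The routine deletes through the first $C$, performs this test, and repeats while $C$ still occurs. Each repetition removes one occurrence of $C$.
\end{proof}

Suppose that we push $C$ on a workspace $y$ without $C$. Then the last $C$ is followed by $y$ and possibly some blanks. This remains true after calling $\Dup$, pushing letters, or deleting letters before the last $C$. Hence $\Return(C)$ later restores $y$, up to trailing blanks.

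A \emph{block} is an occurrence of $\bullet$ together with the longest word over $\Sigma$ that follows it. A \emph{token} is defined in the same way from $\lA$ or $\lB$. The \emph{value} of a block or token is the length of this word.

\begin{lemma}\label{lem:compare}
For each $k\ge2$ there is a routine $\Compare_k$ with the following property. Let the workspace begin with $\bullet$, have at least $k$ blocks, and contain none of $\lA,\lB,\lM,\lP$. Let $i$ and $j$ be the values of its first and its $k$-th block. Then the routine decides whether $j\le i$, and restores the workspace up to trailing blanks.
\end{lemma}
\begin{proof}
The routine is as follows.
\begin{enumerate}
\item Push $\lM$, call $\Dup$, delete the leading $\lM\bullet$, and push $\lA$.
\item Call $\Dup$, delete through the $(k-1)$-th $\bullet$, and push $\lB$.
\item Repeat the following.
 \begin{enumerate}
 \item Delete through the first letter in $\{\lA,\lB\}$, and call this letter $C$.
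 \item If the head is not in $\Sigma$, leave the loop.
 \item Otherwise delete the head, push $C$, call $\Dup$, and delete the leading $C$.
 \end{enumerate}
\item Call $\Return(\lM)$, and answer yes if and only if $C=\lB$.
\end{enumerate}
Every call of $\Dup$ is made on a workspace whose first letter is outside $\Sigma$. Concatenating copies therefore never changes the value of a block or token. Let $y_0$ be the workspace after step~2. It begins with its only $\lB$-token, which has value $j$. It has at least one $\lA$-token, and all its $\lA$-tokens have value $i$.

We divide step~3 into \emph{rounds}. This division is used only in the analysis, and the routine need not detect it. Round $m$ starts with a workspace $y_m$ and ends when all of $y_m$ has been deleted. The workspace at that moment is $y_{m+1}$. During the round we write the workspace as $rq$, where $r$ is what remains of $y_m$ and $q$ is the material appended so far. Initially $q=\eps$.

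The round visits the tokens of $y_m$ from left to right, and the loop is left at the first token of value $0$. At a token of positive value, $\Dup$ is called when $r$ consists of this token, decremented by one, followed by the unchanged rest of $y_m$. The call appends blanks and at least one copy of $rq$ to $q$. Consequently, if $y_m$ has no token of value $0$, the round ends after finitely many steps and has three properties.
\begin{itemize}
\item Every token of $y_{m+1}$ is a token of $y_m$, either unchanged or decremented by one.
\item Every token of $y_m$ occurs in $y_{m+1}$ decremented by one.
\item The first token of $y_{m+1}$ is the first token of $y_m$ decremented by one.
\end{itemize}
By induction, for each $m\le\min(i,j)$ the least value of an $\lA$-token in $y_m$ is $i-m$. Likewise, the least value of a $\lB$-token is $j-m$, and the first token of $y_m$ is such a token.

Hence the loop is left in round $\min(i,j)$. If $j\le i$, it is left at the first token, and $C=\lB$. If $i<j$, the only tokens of value $0$ in this round are $\lA$-tokens, and $C=\lA$.

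The original workspace has no tokens, so every token lies before the last $\lM$. This occurrence of $\lM$ is therefore never deleted in steps 1--3, and step~4 restores the workspace.
\end{proof}

\begin{example}
Let $\Dup$ be $y\mapsto yy$, and let $j=3$ and $i=2$. We display only the tokens, with their values as subscripts:
\[
\begin{array}{rcl}
y_0&=&\lB_3\,\lA_2\\
y_1&=&\lB_2\,\lA_2\ \ \lA_1\ \ \lB_2\,\lA_2\\
y_2&=&\lB_1\,\lA_2\,\lA_1\,\lB_2\,\lA_2\ \ \lA_1\,\lA_1\,\lB_2\,\lA_2\ \
      \lB_1\,\lA_2\,\lA_1\,\lB_2\,\lA_2\ \ \lA_0\cdots
\end{array}
\]
Most tokens are obsolete, but both minima drop by one in each round. The loop ends at $\lA_0$ and reports $j>i$.
\end{example}

Next we use the comparison to move numbers to the head of the list.

\begin{lemma}\label{lem:registers}
If programs over $F$ have a duplicator, then $F$ is universal.
\end{lemma}
\begin{proof}
We implement a machine with $k$ registers. On the input $v$, push $\bullet$, then $\lI$, and then $k$ more letters $\bullet$. Between instructions the workspace has the form
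\[
 \bullet x_1\bullet x_2\cdots\bullet x_l\;\lI\bullet v\qquad(l\ge k,\ x_1,\ldots,x_l\in\Sigma^*)
\]
followed by blanks. The first $k$ blocks hold the registers in a cyclic order known to the control. The first register can be incremented, decremented and tested for zero at the head.

To rotate the registers, push $\bullet$ and increment this new block until $\Compare_{k+1}$ answers yes. The first $k$ blocks then have the values $|x_k|,|x_1|,\ldots,|x_{k-1}|$. Thus every register is accessible.

It remains to read the input. Let $m\ge1$ be the value of the first register. Push $\lN$, call $\Dup$, and delete through the first $\lI$. The first block is now $\bullet v$, and the second has value $m$. While $\Compare_2$ answers yes, remove the first $\Sigma$-letter of the first block, and remember the letter removed last. If no letter is removed, then $m>|v|$. Otherwise the remembered letter is the $m$-th letter of $v$ from the right. Finally, call $\Return(\lN)$. Lemma~\ref{lem:machine} completes the proof.
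\end{proof}

\begin{theorem}\label{thm:dup}
If $F$ contains a concatenation term with at least two occurrences of $w$, then $F$ is universal. In particular, $\{ww\}$ is universal.
\end{theorem}
\begin{proof}
Applying $u_0wu_1\cdots wu_n$ and deleting $u_0$ is a duplicator with $h=n-1$ and $z=\eps$.
\end{proof}

A fixed-length binary code commutes with $w\mapsto ww$. Hence membership for deterministic simple $\{ww\}$-systems is undecidable already when $\Gamma$ has two letters.

\section{Crossing Graphs}\label{sec:cross}

In this section and the next, $F$ is a finite set of segment terms. The relevant question is whether one copy can extend across the separator left behind by another.

\begin{definition}
The \emph{crossing graph} of $F$ has a vertex $(t,i)$ for each term
$t=\take_{S_1}(w)\,s_1\cdots\take_{S_n}(w)$ in $F$ and each $1\le i<n$. This vertex has stop set $S_i$ and separator $s_i$. There is an edge $\alpha\to\beta$ if the separator of $\alpha$ is not in the stop set of $\beta$. Loops count as cycles.
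\end{definition}

\begin{example}
The terms $ww$ and $\take_{\{\#\}}(w)\,w$ each give one vertex with a loop. The term $\take_{\{\#\}}(w)\,\#\,w$ gives one vertex and no edge. More generally, the terms
\[
 \take_{\{\#_i,\ldots,\#_k\}}(w)\;\#_i\;w\qquad(1\le i\le k)
\]
are the copy operations of a stack of order $k+1$. Their graph has an edge $i\to j$ exactly when $i<j$. In contrast, the two terms $\take_{\{a\}}(w)\,a\,w$ and $\take_{\{b\}}(w)\,b\,w$ form a cycle of length two.
\end{example}

When a term is applied to a list $v$, we write the result as $g_1s_1\cdots s_{n-1}g_n$, where $g_j=\take_{S_j}(v)$. If $s_j\in S_j$ for all $j<i$, a routine can \emph{skip to} $g_i$: for $j=1,\ldots,i-1$ in turn, it deletes through the first letter of $S_j$.

\begin{lemma}\label{lem:loop}
If the crossing graph has a loop, then $F$ is universal.
\end{lemma}
\begin{proof}
Choose a term $t$ having a vertex with a loop, and let $(t,i)$ be its first such vertex. Put $S=S_i$, so that $s_i\notin S$. Let $b$ be a word listing all delimiters outside $S$. We take the workspace $y$ to be the longest prefix of the list without a letter of $S$, and write the list as $yz$.

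For a plain word $x$ of length at most one, consider the following routine. Push $xb$, apply $t$, skip to $g_i=xby$, and delete $xb$. Skipping is possible by the choice of $i$. The resulting list is
\[
 y\;s_i\;g_{i+1}\;s_{i+1}\cdots g_n .
\]
For $j>i$ there are two possibilities.
\begin{itemize}
\item If $S_j\not\subseteq S$, then $g_j$ is $x$ followed by a prefix of $b$.
\item If $S_j\subseteq S$, then $g_j$ is $xby$ followed by a prefix of $z$. This prefix is empty exactly when $z$ is empty or begins with a letter of $S_j$. Otherwise it begins with a letter of $S$.
\end{itemize}
Thus the new workspace is $y\,s_i\,\take_S(g_{i+1})\cdots s_{k-1}\,\take_S(g_k)$ for some $k>i$. The index $k$ and the first letter of the new $z$, or its absence, depend only on the same information about the old $z$. The control can therefore keep track of them.

Let $l$ be the least index $j>i$ such that $j=n$ or $s_j\in S$.

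Suppose that $S_j\subseteq S$ for some $i<j\le l$. The least such $j$ satisfies $j\le k$, because no letter of $S$ occurs before $g_j$ in the resulting list. With $x=\eps$, the routine appends to $y$ only delimiters and a known positive number of copies of $y$. It is a duplicator, and Lemma~\ref{lem:registers} applies.

Otherwise $k=l$. For a single letter $x$, the routine appends to $y$ exactly $l-i$ occurrences of $x$, interspersed with blanks. The workspace is then a queue. We enqueue letters from an alphabet disjoint from $\Sigma$, so that they can be told from input letters. To dequeue, we skip blanks and remove one input letter or $l-i$ occurrences of an enqueued letter. The end of the workspace is recognised by a letter of $S$ or the empty list. Lemma~\ref{lem:machine} applies.
\end{proof}

\begin{lemma}\label{lem:cycle}
If the crossing graph has a cycle but no loop, then $F$ is universal.
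\end{lemma}
\begin{proof}
Since there is no loop, every separator is a letter of its own stop set, and skipping is always possible. Take a shortest cycle $\alpha_0\to\cdots\to\alpha_{m-1}\to\alpha_0$, with indices read modulo $m$. Let $T_i$ and $c_i$ be the stop set and separator of $\alpha_i$. Then
\begin{equation}\label{eq:cycle}
 c_i\notin T_{i+1}\qquad\text{and}\qquad c_i\in T_{i+2}.
\end{equation}
Indeed, an edge $\alpha_i\to\alpha_{i+2}$ would be a loop if $m=2$, and would shorten the cycle if $m>2$.

We simulate two stacks $x$ and $y$ of plain letters. A list $v$ \emph{holds $(x,y)$ in phase $i$} if
\[
 \take_{T_{i+1}}(v)=x\;c_i\;y\;d_1\;y\cdots d_k\;y
\]
for some delimiters $d_1,\ldots,d_k$ with $k\ge0$. The control stores $i$ and $k$. After pushing $c_0$ on the input $y$, the list holds $(\eps,y)$ in phase $0$ with $k=0$. The stack $x$ is accessible at the head, so it suffices to exchange the two stacks.

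Let $\alpha_{i+1}=(t,j)$. Apply $t$, skip to $g_j=\take_{T_{i+1}}(v)$, and delete through the $(k+1)$-th delimiter. We obtain
\[
 v'=y\;c_{i+1}\;g_{j+1}\;s_{j+1}\cdots g_n .
\]
Since $v$ begins with $xc_i$, each $g_l$ either equals $x$ or begins with $xc_i$. By~\eqref{eq:cycle}, $\take_{T_{i+2}}$ passes $c_{i+1}$ and cannot pass $c_i$. Hence
\[
 \take_{T_{i+2}}(v')=y\;c_{i+1}\;x\;s_{j+1}\;x\cdots s_{j+k'}\;x
\]
for some $0\le k'<n-j$ that depends only on $i$. Thus $v'$ holds $(y,x)$ in phase $i+1$, and Lemma~\ref{lem:machine} applies.
\end{proof}

\section{Stack Construction}\label{sec:stack}

We now translate systems with an acyclic crossing graph into higher-order pushdown systems. The stop sets need not be nested, and a term may make several copies and discard the rest of the list. We handle this by removing one vertex of the graph at a time and postponing work on the part of the list behind its separator.

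Fix an $F$-system over $\Gamma$. Let $\varphi$ be a morphism from $\Gamma^*$ to a finite monoid such that $\varphi(v)$ determines the truth of all guards at $v$ and the set of letters occurring in $v$. The \emph{type} of $v$ is
\[
 \tau(v)=\bigl(\varphi(\take_U(v))\bigr)_{U\subseteq\Gamma}.
\]
We have $\take_U(\take_V(v))=\take_{U\cup V}(v)$, and
\begin{equation}\label{eq:take}
 \take_U(xr)=\begin{cases}\take_U(x)&\text{if $x$ contains a letter of $U$,}\\ x\,\take_U(r)&\text{otherwise.}\end{cases}
\end{equation}
Therefore the types of $xr$ and of $\take_U(x)$ can be computed from those of $x$ and $r$. The same follows for the result of any segment term.

A \emph{storage} consists of a set of values, finitely many operations, and an observation with finite range. Let $\mathcal{L}(F)$ be the storage with values $\Gamma^*$ and observation $\tau$. Its operations are pushing a letter, $\tail$, all $\take_U$ with $U\subseteq\Gamma$, and the terms in $F$.

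We use the pushdown operator of~\cite{Engelfriet}. For a storage $\mathcal{S}$, a value of $P(\mathcal{S})$ is a non-empty sequence of \emph{cells}, each with a label from a finite set and a value of $\mathcal{S}$. One can observe the first cell, change its label, apply an operation of $\mathcal{S}$ to it, duplicate it, or remove it if it is not the only cell. We choose the label set as needed.

Let $\mathbf{1}$ be the storage with a single value. Then $P^k(\mathbf{1})$ is a stack of order $k$. To obtain the usual presentation, keep the labels of the first cells at all levels in the topmost symbol.

A storage \emph{simulates} another if some of its values represent the values of the other, and loop-free routines implement the operations and the observation on these representations. Simulation is transitive. It is also preserved by $P$, since the routines can be run on the first cell.

\begin{lemma}\label{lem:base}
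If the crossing graph has no vertices, then $P(\mathbf{1})$ simulates $\mathcal{L}(F)$.
\end{lemma}
\begin{proof}
Every term in $F$ has the form $\take_U(w)$. The last cell represents $\eps$. Any other cell $i$ has a label $(a_i,U_i,\tau(v_i))$ and represents $v_i=\take_{U_i}(a_iv_{i+1})$. The whole sequence represents $v_1$.

To push $a$, add a cell labelled $(a,\emptyset,\tau(av_1))$. If $v_1=\eps$, the remaining operations do nothing. Otherwise $\take_U$ replaces $U_1$ by $U_1\cup U$ and updates the type. Since $\tail(v_1)=\take_{U_1}(v_2)$, we implement $\tail$ by removing the first cell and performing $\take_{U_1}$.
\end{proof}

\begin{lemma}\label{lem:step}
Let $(t,i)$ be a vertex without outgoing edges, and split $t=t'\,s\,t''$ at its separator $s=s_i$. Put $F'=(F\setminus\{t\})\cup\{t',t''\}$. Then $P(\mathcal{L}(F'))$ simulates $\mathcal{L}(F)$.
\end{lemma}
\begin{proof}
By assumption, $s$ is a letter that belongs to the stop set of every vertex. Consider cells with values $x_1,\ldots,x_m$ and labels $(U_j,\tau(r_j))$, where
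\[
 v_j=x_jr_j,\qquad r_m=\eps,\qquad r_j=\take_{U_j}\bigl(s\;t''(v_{j+1})\bigr)\quad(j<m).
\]
This sequence represents $v_1$. Note that $r_1$ is empty or begins with $s$. The type $\tau(v_1)$ is computed from $\tau(x_1)$ and the first label, and a letter is pushed directly on $x_1$. Three kinds of operations remain.

\emph{A term $f$ that belongs to $F'$ or has the form $\take_U(w)$.} Let $U$ be its last stop set. All its other stop sets contain $s$, so the corresponding prefixes of $v_1$ and of $x_1$ are equal. By~\eqref{eq:take},
\[
 f(v_1)=\begin{cases}f(x_1)&\text{if $x_1$ contains a letter of $U$,}\\ f(x_1)\,\take_U(r_1)&\text{otherwise.}\end{cases}
\]
The type of $x_1$ tells us which case holds. Replace $U_1$ by $\Gamma$ in the first case and by $U_1\cup U$ in the second. Update the stored type, and apply $f$ to $x_1$.

\emph{The term $t$.} Every stop set of $t'$ contains $s$, including the last. Hence $t(v_1)=t'(x_1)\,s\,t''(v_1)$. Compute $\tau(s\,t''(v_1))$ from $\tau(v_1)$. Duplicate the first cell, apply $t'$ to the new cell, and label it with $\emptyset$ and the computed type.

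\emph{The operation $\tail$.} If $x_1\ne\eps$, apply it to $x_1$. If $v_1=\eps$, do nothing. In the remaining case,
\[
 v_1=r_1=s\;\take_{U_1}(t''(v_2)).
\]
Remember $U_1$ and remove the first cell. Then perform $t''$ and $\take_{U_1}$ by the routines already described.
\end{proof}

We need one known result about higher-order stacks.

\begin{proposition}[\cite{CHMOS}]\label{prop:ho}
Consider a parity game on the configuration graph of a pushdown system of order $k$. For each control state, the stacks from which a given player wins form an effectively regular set, when stacks are written as bracketed words.
\end{proposition}

The classification now follows.

\begin{theorem}\label{thm:main}
Let $F$ be a finite set of segment terms.
\begin{enumerate}
\item If its crossing graph is acyclic and has $k$ vertices, then every $F$-system translates effectively into a parity game on a pushdown system of order $k+1$, and $F$ is tame.
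\item If its crossing graph has a cycle, then $F$ is universal.
\end{enumerate}
\end{theorem}
\begin{proof}
The second statement is Lemmas~\ref{lem:loop} and~\ref{lem:cycle}.

For the first, a non-empty acyclic graph has a vertex without outgoing edges. The set $F'$ of Lemma~\ref{lem:step} has fewer vertices, and its graph is isomorphic to an induced subgraph of the original one. By induction and Lemma~\ref{lem:base}, $P^{k+1}(\mathbf{1})$ simulates $\mathcal{L}(F)$.

In the parity game of the system, replace every update and guard by its routine, and give the intermediate positions a priority larger than all ranks. The routines are deterministic and loop-free, so the winners are preserved. This gives the required pushdown game.

A list $a_1\cdots a_l$ has a representation with a single cell, carrying a fixed label, at each of the $k$ outer levels. Its innermost labels are $(a_j,\emptyset,\tau(a_j\cdots a_l))$, followed by the last cell. A finite transducer reading from right to left computes this representation. The solution of a variable is thus the inverse image, under this transducer, of a set given by Proposition~\ref{prop:ho}. It is effectively regular.
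\end{proof}

We compare the two cases with the method of~\cite{NSS}. A reduced proof graph has vertices $X(C)$ for sets $C$ of values, and each vertex has exactly one outgoing edge, which follows one clause. Such a graph proves only true instances. If it is finite, it yields a path as in Proposition~\ref{prop:path} whose sequence of variables is ultimately periodic.

\begin{corollary}
If the crossing graph of $F$ has a cycle, then membership for simple $F$-systems is $\Sigma^1_1$-complete. Hence no sound system of finite, mechanically checkable certificates proves all its true instances. Moreover, it is undecidable whether an instance has a finite reduced proof graph.
\end{corollary}
\begin{proof}
The first statement follows from universality and Proposition~\ref{prop:path}. Complete certificates would make membership recursively enumerable. For the last statement, take the deterministic system that Lemma~\ref{lem:machine} gives for an undecidable recursively enumerable language. Each true instance has a finite proof graph, consisting of the accepting run and the loop at $T$. A false instance has none.
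\end{proof}

\begin{example}
The acyclic case also goes beyond finite reduced proof graphs. Consider $\mathcal{E}_2$ over $\Gamma=\{a,\#\}$:
\[
\begin{array}{rcl}
\nu X(w)&=&\mathrm{true}\wedge Y(aw)\\
\mu Y(w)&=&\mathrm{true}\wedge Z(\take_{\{\#\}}(w)\,\#\,w)\\
\mu Z(w)&=&\bigl(w\in a\Gamma^*\wedge Z(\tail(w))\bigr)\vee\bigl(w\in\#\Gamma^*\wedge X(\tail(w))\bigr)
\end{array}
\]
The only path from $X(\eps)$ visits the variables in the order $XYZ^2\,XYZ^3\,XYZ^4\cdots$. So $X(\eps)$ holds, but it has no finite reduced proof graph, whatever sets are allowed as vertices. The crossing graph has no edge, and Theorem~\ref{thm:main} computes the solution.
\end{example}

\section{An Application: Concatenation Terms}

Theorem~\ref{thm:dup} supplies the missing case for updates that use concatenation alone. Here the constant words may have any length. For a term $u_0wu_1$ with one occurrence of $w$, we call $u_1$ its \emph{suffix}.

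\begin{theorem}\label{thm:concat}
Let $F$ be a finite set of concatenation terms. If $w$ occurs at most once in each term and all suffixes commute with each other, then membership for disjunctive $F$-systems is decidable. Otherwise $F$ is universal.
\end{theorem}
\begin{proof}
A term with two occurrences of $w$ is covered by Theorem~\ref{thm:dup}. Suppose that two suffixes $u$ and $v$ do not commute. A routine can append either of them at the end of the list. The words $uv$ and $vu$ are distinct and have equal length, so they encode the two bits of a queue. They consist of delimiters and can be told from the input. Lemma~\ref{lem:machine} shows universality.

In the remaining case, all suffixes are powers of one word $v$. We keep the list as $yv^m$, with $y$ on a first stack and $m$ cells on a second stack. Appending a suffix pushes cells on the second stack. When a letter must be deleted, $y$ is empty and $m>0$, we pop one cell and push $v$ on the first stack. (If all suffixes are empty, the second stack is not used.) A constant term empties both stacks in this order and pushes the constant.

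Guards are evaluated by a morphism $\varphi$ into a finite monoid. Each cell of the first stack records the image of the part of $y$ starting there. The control holds $\varphi(v^m)$, and each cell of the second stack records the previous value.

The second stack is read only when the first is empty, so this is an ordered multi-pushdown system. For such systems it is decidable whether some run from a given configuration visits a given state infinitely often~\cite{Atig}. The condition of Proposition~\ref{prop:path} reduces to this question by guessing an even rank and a moment after which no smaller rank occurs.
\end{proof}

\section{Related Work}

Proof graphs are due to Cranen, Luttik and Willemse~\cite{CLW}, and disjunctive PBESs to Koolen, Willemse and Zantema~\cite{KWZ}. The reduced graphs of~\cite{NSS} were extended to existential PBESs in~\cite{NS}, and quotienting for general PBESs was developed in~\cite{NWG}. These methods apply to arbitrary data and succeed when a suitable finite quotient exists. Our results concern specific families of updates, and determine for each whether a complete method is possible.

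One-parameter disjunctive systems over lists are close to Post's canonical systems with one premise and one variable. The queue case of Theorem~\ref{thm:concat} is essentially Post's argument~\cite{Post}. Its decidable case is a direct reduction to~\cite{Atig}. We know of no earlier result on the rule $w\mapsto ww$ combined with rewriting at the head only. Over a one-letter alphabet this rule doubles a counter, and reachability is then decidable by a theorem of Finkel, G\"oller and Haase~\cite{FGH}. Two letters are therefore necessary for the undecidability of reachability.

Higher-order stacks go back to Maslov~\cite{Maslov}. Parity games were solved for ordinary stacks by Walukiewicz~\cite{Wal} and for higher-order stacks by Cachat~\cite{Cachat}. The decidable half of Theorem~\ref{thm:main} is a reduction to this theory, and it borrows two known devices. Storing the type of the lower part of a stack is standard for regular tests~\cite{EKS}. Postponing a transformation of the lower part is used for pushdown systems with transductions~\cite{UM}. The new contributions are the comparison routine of Lemma~\ref{lem:compare} and the proof that every set of segment terms outside the acyclic case is universal.

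\section{Conclusions}

We have shown that duplicating a single list makes data-quantifier free disjunctive PBESs universal. For segment terms, where separators have length at most one, acyclicity of the crossing graph is the exact boundary between computable regular solutions and universality. The boundary is the same for deterministic simple systems and for systems with conjunctions and regular guards. For concatenation terms we have determined the boundary for disjunctive systems.

We have not classified terms that combine $\take_S$ with longer constant words or with a constant at the end, nor terms in which $\take_S$ is nested. The exact complexity for a given acyclic set of terms also remains open.

\end{document}
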